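# Computing the upper bound of optimal value in interval quadratic programs with random costs: a sharp threshold for interval right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** The upper bound of the optimal values of an interval convex quadratic program with nonnegative variables and $k$ interval equalities is the largest of $2^k$ scenario values. We assume that these values are finite, that the cost vector is randomly perturbed, for instance by Gaussian noise, and that bounds on the pairwise interactions of the equalities are supplied. Let $\lambda$ be the largest total interaction of one equality, measured against the noise. Suppose first that the equalities have an exact matrix and interval right-hand sides. For every fixed $\lambda<1$, polynomially many scenarios give the exact upper bound with high probability. For every fixed $\lambda>1$, no polynomial algorithm does so on all instances unless $\mathrm{NP}=\mathrm{RP}$. No sparsity or sign pattern is required. For an interval equality matrix, the same algorithm works when $\lambda$ is below an absolute constant. The algorithm does not certify its answer. For an exact equality matrix and Lipschitz multipliers with $\lambda<1$, we also give a verified method of quasi-polynomial cost.

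**Keywords:** Interval quadratic programming; Optimal value range; Smoothed analysis; Computational threshold

**Mathematics Subject Classification** 65G40; 90C20; 68Q87

## 1 Introduction

The coefficients of an optimization model usually come from measurements or forecasts, and often only an interval is known for each of them. For an interval quadratic program (IvQP), the basic task is to find the range of the optimal values [1–3]. With nonnegative variables, the lower bound is the value of one convex program, while interval equalities make the upper bound NP-hard. Li, Xia and Li [2] expressed the upper bound as the maximum of $2^k$ primal programs, where $k$ is the number of equalities. They noted that such formulas are usable only in small dimension, and asked for approximations. We ask when the *exact* bound can be found from polynomially many of their programs.

Lakeyev and Kreinovich [4] showed that sufficiently narrow intervals are almost always easy, because the function is then monotone in each datum. In large dimension this is very restrictive. In terms of the parameter $\lambda$ below, the monotonicity test can leave $\lambda k$ signs open on average, and enumerating them is polynomial only for $\lambda=O(\log k/k)$. Černý, Rada and Sokol [5] obtained almost linear average time for one particular problem, the maximal sample variance.

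The closest general results concern spin systems. Gamarnik, Goldberg and Weber [6] find near-optimal solutions of random pairwise models of bounded degree. Helmuth et al. [7] approximate partition functions on sparse graphs with strong random fields. Zintchenko, Hastings and Troyer [8] compute ground states on lattices from local patches. The scenario values of an IvQP do not fit these models. They are not sums of pairwise terms when the active set changes, and their interactions are usually dense even for sparse data.

We work with randomly perturbed costs, as in smoothed analysis [9, 10], under the assumptions (A1)–(A3) of Section 2. For an exact equality matrix, the threshold for polynomial computation is $\lambda=1$ (Theorems 3.1 and 4.1). For an interval equality matrix, $\lambda\le 2^{-25}$ is sufficient. The examples in Section 5 meet these conditions with widths that do not shrink as $k$ grows.

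The method releases the equalities one at a time. Each release changes only $O(\log k)$ signs of the worst scenario, with high probability. Trying all sets of that size would take $k^{\Theta(\log k)}$ steps. A recursive minimum cut decomposition reduces the search to a list of polynomial length.

## 2 Preliminaries

An interval matrix is written $\mathbf B=[\underline B,\overline B]=[B_c-B_\Delta,B_c+B_\Delta]$, and likewise for vectors. Let $e$ be the vector of ones and $T_y=\operatorname{diag}(y)$. Consider the IvQP
$$\operatorname{Min}\{\tfrac12x^T\mathbf Qx+\mathbf c^Tx\mid \mathbf Ax\le\mathbf b,\ \mathbf Bx=\mathbf d,\ x\ge0\},\tag{1}$$
where every $Q\in\mathbf Q$ is positive semidefinite and $\mathbf B$ has $k$ rows. Equalities without any uncertainty are written as pairs of inequalities. Let $\overline f$ be the supremum of the optimal values over all data in the intervals. For $y\in\{\pm1\}^k$, the *scenario program* has the value
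$$f(y)=\inf\{\tfrac12x^T\overline Qx+\overline c^Tx\mid \overline Ax\le\underline b,\ (B_c-T_yB_\Delta)x=d_c+T_yd_\Delta,\ x\ge0\}.$$

**Theorem 2.1.** ([2, Theorem 3.1]) *We have $\overline f=\max_{y\in\{\pm1\}^k}f(y)$.*

Write $y^U$ for $y$ with the signs in the index set $U$ reversed. We make three assumptions.

**(A1)** All values $f(y)$ are finite. There are numbers $r_j>0$ such that $(B_\Delta x+d_\Delta)_j\ge r_j$ at every feasible point of every scenario program. If $B_\Delta=0$, we take $r=d_\Delta$.

**(A2)** The cost vector is random, with
$$\overline c=c_0+\underline B^Tg^++\overline B^Tg^-.$$
Given $c_0$ and all the other components of $g^+$ and $g^-$, each $g_j^\pm$ has a conditional density at most $\phi_j$. If $B_\Delta=0$, we write $B=B_c$ and only require $\overline c=c_0+B^Tg$ with the same condition on $g$. In that case $g_j^+$ and $g_j^-$ both denote $g_j$ below.

**(A3)** A nonrandom symmetric matrix $S\ge0$ with zero diagonal is given such that, for all realizations of the costs, all $y$ and all $i\ne j$,
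$$|f(y)-f(y^{\{i\}})-f(y^{\{j\}})+f(y^{\{i,j\}})|\le S_{ij}.\tag{2}$$

The algorithms see $\overline c$, but not its decomposition. In the proofs we condition on $c_0$. Define
$$\alpha_j=\frac{\phi_j}{2r_j},\qquad \lambda=\max_p\sum_j\alpha_jS_{jp}.$$

Gaussian costs $\overline c\sim N(c^\circ,\sigma^2I)$, with any mean, satisfy (A2). If $B_\Delta=0$, then $B$ has full row rank by (A1). The component of the noise in the row space is $B^Tg$, where $g$ has inverse covariance $BB^T/\sigma^2$ and is independent of the orthogonal component. Thus
$$\phi_j=\|B_j\|_2/(\sigma\sqrt{2\pi}),$$
where $B_j$ is row $j$. In general, take auxiliary independent Gaussian vectors $g^\pm$ of large variance and define $c_0$ by (A2). Any $\phi_j>\max(\|\underline B_j\|_2,\|\overline B_j\|_2)/(\sigma\sqrt{2\pi})$ is then admissible.

Assumption (A3) follows from a sensitivity bound. Let $B_\Delta=0$. Suppose that the optimal value for the data $\overline Q,\overline c,\overline A,\underline b$ is differentiable in $d\in\mathbf d$, and that its gradient, the multiplier vector $w(d)$, satisfies
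$$|w_j(d)-w_j(d')|\le\sum_pH_{jp}|d_p-d'_p|\tag{3}$$
for a nonrandom symmetric matrix $H\ge0$. Integration gives (2) with $S_{jp}=4r_jr_pH_{jp}$ for $j\ne p$, and then
$$\lambda=\max_p\ 2r_p\sum_{j\ne p}\phi_jH_{jp}.\tag{4}$$
So $\lambda$ bounds the expected number of other multipliers that change sign when one right-hand side runs through its interval.

For disjoint index sets put $S(U,V)=\sum_{i\in U,j\in V}S_{ij}$. Telescoping (2) gives
$$|f(y)-f(y^U)-f(y^V)+f(y^{U\cup V})|\le S(U,V).\tag{5}$$

The next lemma is a form of the isolation argument used in [10].

**Lemma 2.1.** *Assume (A1) and (A2). Fix $j$ and a sign $a$, and fix all the random variables except $g_j^a$.*

*(i) If $y_j=y'_j=a$, then $f(y)-f(y')$ does not depend on $g_j^a$.*

*(ii) If $y_j=a$ and $y'_j=-a$, then $f(y)-f(y')$ has a conditional density at most $\alpha_j$.*

*In particular, the $2^k$ values $f(y)$ are almost surely distinct.*

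Proof: The variable $g_j^a$ multiplies $(B_c-aB_\Delta)_jx$ in the objective. On a scenario with $j$th sign $a$, this expression is the constant $(d_c+ad_\Delta)_j$, which proves (i). On a scenario with $j$th sign $-a$, it equals the same constant minus $2a(B_\Delta x+d_\Delta)_j$. Hence, in case (ii), raising $g_j^a$ by $t>0$ raises $a(f(y)-f(y'))$ by at least $2r_jt$. The density is therefore at most $\phi_j/(2r_j)$. $\square$

## 3 Computing the upper bound

Regard $S$ as a weighted graph. For a set $U$ with $|U|\ge2$, let $\kappa(U)$ be the minimum of $S(U',U'')$ over the partitions of $U$ into two nonempty parts. Choose a minimizing partition by a fixed rule depending only on $S$ and $U$, and split both parts recursively. This gives a binary tree whose leaves are singletons. Let $\mathcal N(U)$ be the set of its $|U|-1$ non-leaf nodes. The subtree below a node $V$ is the tree of $V$.

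If $V$ is divided into $s+1\ge2$ nonempty parts, each part is joined to the rest by weight at least $\kappa(V)$. Hence
$$\text{the total weight between different parts is at least }(s+1)\kappa(V)/2.\tag{6}$$
For a non-leaf child $V'$ of $V$, the case $s=2$ gives $\kappa(V)+\kappa(V')\ge3\kappa(V)/2$, that is,
$$\kappa(V')\ge\kappa(V)/2.\tag{7}$$
Call $U$ *connected* if it is a singleton or $\kappa(U)>0$. By (7), all nodes in the tree of a connected set are connected.

**Algorithm.** The parameters are an integer $L$ and $\varepsilon\in(0,1/2]$. Start with $y=-e$. For $p=1,\dots,k$, perform the following steps, and at the end return $y$ and $f(y)$.

1. For $U\subseteq\{1,\dots,p\}$, define the *loss* $\ell(U)=|f(y)-f(y^U)|$ if $p\notin U$, and $\ell(U)=\infty$ if $p\in U$. For connected $U$, define the *price*
$$\pi(U)=\prod_{V\in\mathcal N(U)}\max\Big\{1,\frac{\min\{\ell(V'),\ell(V'')\}}{\kappa(V)}\Big\},$$
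where $V',V''$ are the children of $V$.
2. List the family $\mathcal F$ of connected sets $U\subseteq\{1,\dots,p\}$ with $|U|\le L$ and $\pi(U)\le2^{9L}$. Stop with failure as soon as it has more than $Z=2k^22^{24L}/\varepsilon$ members.
3. Replace $y$ by the vector with the largest value of $f$ among $y$ and the vectors $y^U$, $U\in\mathcal F$.

Every factor of a price is at least one, so both children of a non-singleton member of $\mathcal F$ belong to $\mathcal F$. We can therefore build $\mathcal F$ in order of size, starting from the singletons and testing unions of two disjoint members. There are at most $Z^2$ tests for each $p$. Each needs $O(L)$ minimum cuts and scenario programs.

The *cost* of an algorithm is the number of quadratic programs solved plus the number of other arithmetic operations and comparisons.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold under (A1)–(A3).*

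*(i) Let $B_\Delta=0$ and $\lambda<1$, and take $L=\big\lceil16(1-\lambda)^{-2}\lceil\log_2(4k/\varepsilon)\rceil\big\rceil$. The algorithm has cost at most $(k/\varepsilon)^{C/(1-\lambda)^2}$. With probability at least $1-\varepsilon$, it returns $y$ with $f(y)=\overline f$.*

*(ii) Let $B_\Delta$ be arbitrary and $\lambda\le2^{-25}$, and take $L=\lceil\log_2(8k^2/\varepsilon)\rceil$. The same conclusion holds with cost at most $(k/\varepsilon)^C$. If (2) is known only on an event of probability $1-\varepsilon'$, the success probability is at least $1-\varepsilon-\varepsilon'$.*

We prepare the proof with three propositions. Let $y(p)$ maximize $f$ among the sign vectors whose entries after the $p$th are $-1$. Let $z(p)$ be the maximizer under the additional condition that the $p$th entry is $+1$. Both are almost surely unique, and $y(p)$ is either $y(p-1)$ or $z(p)$. Put
$$T_p=\{j: y(p-1)_j\ne z(p)_j\},$$
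so that $p\in T_p$. Let $\pi_p$ and $\mathcal F_p$ be the price and the family at step $p$, computed with $y=y(p-1)$.

The first proposition says that the required change has a low price. The quantity $\kappa^*$ in its proof is the edge strength of Benczúr and Karger [11].

**Proposition 3.1.** *If the values $f(y)$ are distinct and satisfy (2), then $T_p$ is connected and $\pi_p(T_p)\le2^{9(|T_p|-1)}$.*

Proof: Write $T=T_p$, $s=|T|$, $y=y(p-1)$ and $z=z(p)=y^T$. We may assume $s\ge2$. For nonempty $U\subseteq T\setminus\{p\}$, both $f(y)-f(y^U)$ and $f(z)-f(z^U)$ are positive. Since $z^U=y^{T\setminus U}$, their sum is at most $S(U,T\setminus U)$ by (5). Thus
$$0<\ell(U)\le S(U,T\setminus U).\tag{8}$$
Every partition of $T$ into two parts has a part avoiding $p$, so $T$ is connected.

(i) For $V\in\mathcal N(T)$, let $\kappa^*(V)$ be the maximum of $\kappa$ over $V$ and its ancestors. We claim that
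$$\sum_{V\in\mathcal N(T)}\ln\frac{\kappa^*(V)}{\kappa(V)}\le4(s-1).\tag{9}$$
For $t>0$, let $\mathcal N_t=\{V:\kappa(V)<t\le\kappa^*(V)\}$. Take a connected component $\mathcal C$ of $\mathcal N_t$ in the tree, with top node $V$. This node is not the root. Its parent has $\kappa^*\ge t$ and lies outside $\mathcal N_t$, so the parent has $\kappa\ge t$. By (7), $\kappa(V)\ge t/2$.

The splits in $\mathcal C$ divide $V$ into $|\mathcal C|+1$ parts, and the total weight between these parts is $\sum_{W\in\mathcal C}\kappa(W)$. By (6), this sum is at least $|\mathcal C|t/4$. Summing over components gives $|\mathcal N_t|\le(4/t)\sum_{V\in\mathcal N_t}\kappa(V)$. The left side of (9) is therefore
$$\int_0^\infty|\mathcal N_t|\frac{dt}t\le4\sum_{V\in\mathcal N(T)}\kappa(V)\int_{\kappa(V)}^\infty\frac{dt}{t^2}=4(s-1).$$

(ii) For distinct $i,j\in T$, let $V_{ij}$ be the node whose split separates them. Define
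$$\omega(U)=\sum_{i\in U}\ \sum_{j\in T\setminus\{i\}}\frac{S_{ij}}{\kappa(V_{ij})}.$$
This function is additive and is positive on nonempty sets. Each split contributes $2$ to $\omega(T)$, so $\omega(T)=2(s-1)$.

Name the children of each node $V$ so that $p\notin V'$, and so that $\omega(V')\le\omega(V'')$ if $p\notin V$. A pair joining $V'$ to $T\setminus V'$ is separated at $V$ or at an ancestor of $V$. Hence
$$\kappa(V)\le S(V',T\setminus V')\le\kappa^*(V)\,\omega(V').$$
By (8), the factor of $V$ in $\pi_p(T)$ is at most $\omega(V')\kappa^*(V)/\kappa(V)$.

(iii) For a node $U$, put $P(U)=\prod_{V\in\mathcal N(U)}\omega(V')$. If $p\notin U$, then
$$P(U)\le\frac{\exp\omega(U)}{2\omega(U)}.$$
For a leaf this is the inequality $\exp t\ge2t$. For another node, put $a=\omega(U')\le b=\omega(U'')$. By induction,
$$P(U)\le a\,\frac{\exp(a+b)}{4ab}\le\frac{\exp(a+b)}{2(a+b)}.$$
For a non-leaf node containing $p$, we obtain
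$$P(U)=\omega(U')P(U')P(U'')\le\exp(\omega(U'))P(U'').$$
Induction along the path to $\{p\}$ gives $P(T)\le\exp\omega(T)$. Together with (9),
$$\pi_p(T)\le\exp(6(s-1))\le2^{9(s-1)}.\qquad\square$$

The second proposition says that few sets have a low price. It does not use (2).

**Proposition 3.2.** *Assume (A1) and (A2), and let $X\ge1$. The expected number of connected sets $U\subseteq\{1,\dots,p\}$ with $|U|=s$ and $\pi_p(U)\le X$ is at most $2kX^2(64\lambda)^{s-1}$.*

Proof: Fix $U$. A *selection* chooses, for each $V\in\mathcal N(U)$, a child $V'$ not containing $p$. There are at most $2^{s-1}$ selections. For $a\in\{\pm1\}^{U\setminus\{p\}}$, let $y[a]$ be the lexicographically first maximizer of $f$ that agrees with $a$ and has entry $-1$ at all $j\ge p$. Almost surely, $y(p-1)$ is one of these at most $2^s$ vectors.

Let $\psi(t)=\min\{1,t^{-2}\}$, so that $\int_{\mathbb R}\psi=4$. If $\pi_p(U)\le X$, then for some selection and some $a$,
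$$1\le X^2\prod_{V\in\mathcal N(U)}\psi\Big(\frac{f(y[a])-f(y[a]^{V'})}{\kappa(V)}\Big).\tag{10}$$

Fix the selection and $a$. Let $j(V)$ be the leaf reached from $V'$ by always moving to the unselected child. Then $V'$ is the smallest selected set containing $j(V)$. So the indices $j(V)$ are distinct, and they cover all of $U$ except one index. Moreover, $j(V)$ belongs to the selected child of another node only if that node is a proper ancestor of $V$.

We integrate the factors in (10) one at a time, treating ancestors first. At the node $V$, put $j=j(V)$ and condition on everything except $g_j^{a_j}$. By Lemma 2.1(i), neither $y[a]$ nor any other remaining factor depends on this variable. By Lemma 2.1(ii), the factor of $V$ has conditional expectation at most $4\alpha_j\kappa(V)$. Summing over the selections and over $a$ gives
$$\Pr(\pi_p(U)\le X)\le2X^216^{s-1}\sum_{j_0\in U}\ \prod_{j\in U\setminus\{j_0\}}\alpha_j\prod_{V\in\mathcal N(U)}\kappa(V).$$

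Expand the last product by choosing one pair across each split. Different choices give different spanning trees of $U$. Rooting such a tree at $j_0$ gives the weight
$$\prod_{j\ne j_0}\alpha_jS_{j,\operatorname{parent}(j)}.$$
Now sum over $U$, $j_0$ and the trees. There are at most $4^{s-1}$ shapes of rooted trees with $s$ vertices. For a fixed shape, summing the labels from the leaves toward the root gives at most $k\lambda^{s-1}$. This proves the bound. $\square$

These two propositions suffice for small $\lambda$. To reach every $\lambda<1$, we need an estimate of $|T_p|$ that loses no constant factor per index. Its proof combines a cavity recursion, in the spirit of [6, 12], with the tree-graph method of Aizenman and Newman [13].

**Proposition 3.3.** *Assume (A1)–(A3), $B_\Delta=0$ and $\lambda<1$. For every integer $q\ge1$,*
$$\Pr\big(|T_p|>16q(1-\lambda)^{-2}\big)\le2^{1-q}.$$

Proof: Put $\xi_j=2r_jg_j$. Its conditional density is at most $\alpha_j$. Up to a term independent of $y$, the value $f(y)$ is a nonrandom function plus $\frac12\sum_j\xi_jy_j$.

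More generally, let $V$ be an index set and let $h$ be any nonrandom function on $\{\pm1\}^V$ satisfying (2). For $W\subseteq V$ and $a\in\{\pm1\}^W$, let $y[a]$ be the lexicographically first maximizer of
$$h(y)+\tfrac12\sum_{j\in V}\xi_jy_j\quad\text{subject to }y_W=a.$$
Let $D(h,W)$ be the set of indices $j$ for which $y[a]_j$ is not constant in $a$. This set contains $W$ and does not depend on $\xi_j$ for $j\in W$. It increases with $W$, because $y[a]$ remains the chosen maximizer when more of its entries are prescribed. We have $T_p=D(h,\{p\})$ for the function $h$ obtained by fixing the entries after the $p$th at $-1$.

(i) A *path from $j$ to $W$* is a sequence $\gamma=(j_0,\dots,j_t)$ of distinct elements of $V$ such that $j_0=j$ and exactly the last element lies in $W$. Its weight is
$$\operatorname{wt}(\gamma)=\prod_{i<t}\alpha_{j_i}S_{j_ij_{i+1}}.$$
Let $\Psi(W')$, for $W\subseteq W'\subseteq V$, be nonnegative functions of $\xi$ that increase with $W'$. Suppose that $\Psi(W')$ does not depend on $\xi_i$ for $i\in W'$. We claim that
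$$\mathbb E\big[\mathbf 1_{j\in D(h,W)}\Psi(W)\big]\le\sum_{\gamma:\,j\to W}\operatorname{wt}(\gamma)\,\mathbb E\Psi(W\cup\gamma).\tag{11}$$

We use induction on $|V|$. The case $j\in W$ is immediate, so let $j\notin W$. Writing the $j$th entry first, define on $\{\pm1\}^{V\setminus\{j\}}$
$$h_s=(1-s)h(-1,\cdot)+sh(1,\cdot),\qquad \Delta=h(1,\cdot)-h(-1,\cdot),\qquad 0\le s\le1.$$
Each $h_s$ satisfies (2). Let $y[a,s]$ be the chosen maximizer for $h_s$, and let $M_a(s)$ be the maximum. The function $M_a$ is a maximum of finitely many affine functions, so
$$b_a:=M_a(1)-M_a(0)=\int_0^1\Delta(y[a,s])\,ds.$$

The entry $y[a]_j$ has the sign of $\xi_j+b_a$ whenever this number is nonzero. Hence $j\in D(h,W)$ implies $-\xi_j\in[\min_ab_a,\max_ab_a]$. This interval does not depend on $\xi_j$. Reversing entry $i$ changes $\Delta$ by at most $S_{ji}$, so the length of the interval is at most
$$\int_0^1\sum_{i\ne j}S_{ji}\mathbf 1_{i\in D(h_s,W)}\,ds.$$
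Replace $\Psi(W)$ by the larger quantity $\Psi(W\cup\{j\})$, which does not depend on $\xi_j$, and integrate over $\xi_j$. The left side of (11) is then at most
$$\sum_{i\ne j}\alpha_jS_{ji}\int_0^1\mathbb E\big[\mathbf 1_{i\in D(h_s,W)}\Psi(W\cup\{j\})\big]\,ds.$$
The induction hypothesis for $h_s$ and $W'\mapsto\Psi(W'\cup\{j\})$ proves (11).

(ii) Put $m_b(u)=\max_{|W|\le u}\mathbb E|D(h,W)|^b$, with $m_0=1$. Apply (11) with $\Psi(W')=|D(h,W')|^{b-1}$ and sum over $j$. The paths with $t$ steps ending in $W$ have total weight at most $|W|\lambda^t$. Therefore
$$m_b(u)\le u\sum_{t\ge0}\lambda^tm_{b-1}(u+t).$$
Let $\theta=(1-\lambda)/2$ and $R=2q/\theta^2$. We have
$$u\le\frac q\theta\exp(\theta u/q),\qquad \sum_{t\ge0}\lambda^t\exp(\theta t)\le\sum_{t\ge0}\exp(-\theta t)\le\frac2\theta.$$
Induction on $b$ gives $m_b(u)\le R^b\exp(b\theta u/q)$ for $0\le b\le q$. Thus $\mathbb E|T_p|^q\le2R^q$. Markov's inequality at $2R=16q(1-\lambda)^{-2}$ completes the proof. $\square$

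**Proof of Theorem 3.1:** The cost is at most $kZ^2$ times a polynomial in $k$ and $L$, which gives both cost bounds.

In both cases $\lambda\le1$. Proposition 3.2 with $X=2^{9L}$ gives $\mathbb E|\mathcal F_p|\le k2^{24L}$. So the probability that some $|\mathcal F_p|$ exceeds $Z$ is at most $\varepsilon/2$.

In case (i), Proposition 3.3 with $q=\lceil\log_2(4k/\varepsilon)\rceil$ shows that some $|T_p|$ exceeds $L$ with probability at most $\varepsilon/2$. In case (ii), Propositions 3.1 and 3.2 give
$$\Pr\big(\text{(2) holds and }|T_p|=s\big)\le2k(2^{24}\lambda)^{s-1}\le2k\,2^{1-s}.$$
The sum over $p$ and $s>L$ is at most $4k^22^{-L}\le\varepsilon/2$.

Suppose that (2) holds and that none of these bad events occurs. By Proposition 3.1, $T_p\in\mathcal F_p$ for every $p$. If step $p$ starts from $y(p-1)$, its candidates include $y(p-1)$ and $z(p)$, and all of them have entries $-1$ after the $p$th. So the step ends with $y(p)$. By induction the algorithm returns $y(k)$, and $f(y(k))=\overline f$ by Theorem 2.1. $\square$

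Formula (4) gives the following explicit case.

**Corollary 3.1.** *Let $B_\Delta=0$ and $\overline c\sim N(c^\circ,\sigma^2I)$. Assume (A1), and (3) with a given matrix $H$. Fix $\lambda_0<1$. If*
$$(d_\Delta)_p\sum_{j\ne p}\|B_j\|_2H_{jp}\le\lambda_0\,\sigma\sqrt{\pi/2}\quad\text{for all }p,$$
*then $\overline f$ is computed exactly, with probability at least $1-\varepsilon$, at a cost polynomial in $k/\varepsilon$.*

The proof of part (i) uses only (2) and the linear form of the random term. It therefore also proves the next statement.

**Corollary 3.2.** *Let $h:\{\pm1\}^k\to\mathbb R$ be given by an oracle and satisfy (2) with a given $S$. Let each $\xi_j$ have conditional density at most $\alpha_j$ given the others. If $\lambda=\max_p\sum_j\alpha_jS_{jp}<1$, then the maximizer of $h(y)+\frac12\xi^Ty$ is found with probability at least $1-\varepsilon$ in $(k/\varepsilon)^{C/(1-\lambda)^2}$ evaluations and operations.*

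## 4 Sharpness and verification of the upper bound

We first show that the constant $1$ in Theorem 3.1(i) cannot be increased. The reduction uses the two phases of the mean-field ferromagnet in a random field [14]. Encoding a cut problem by such phases follows the approach of Sly [15]. An algorithm here is a Turing machine that can read the digits of the random costs on demand.

**Theorem 4.1.** *Fix $\lambda_1>1$. Consider the instances with $\mathbf B=I$, an exact positive definite matrix $Q$ and Gaussian costs with $\sigma=1$ that satisfy (A1)–(A3) and (3) with $\lambda\le\lambda_1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial algorithm computes $\overline f$ within additive error $1$, with probability at least $3/4$, on every such instance.*

Proof: We reduce from the maximum cut problem. Let $G$ be a graph with $\nu$ vertices, where $\nu$ is large, and let $\operatorname{mc}(G)$ be the size of its maximum cut. Put $\phi=1/\sqrt{2\pi}$ and fix a rational $J$ with $1<2\phi J<\lambda_1$. Let
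$$N=\nu^{14},\qquad\eta=\nu^{-4},\qquad k=\nu N.$$
Assign a block of $N$ indices to each vertex $v$, and let $\mu_v$ be the mean of $y$ on that block. Define $Q$ by
$$\tfrac12y^TQy=\tfrac12\|y\|_2^2+N\Big(\frac J2\sum_v\mu_v^2+\eta\sum_{uv\in E(G)}(\mu_u-\mu_v)^2\Big).$$
With $g\sim N(0,I)$ and $\mathbf d=[0,2]^k$, consider
$$\operatorname{Min}\{\tfrac12x^TQx+(g-Qe)^Tx\mid x=\mathbf d,\ x\ge0\}.$$
Condition (3) holds with $H=|Q|$. By (4), $\lambda\le2\phi(J+4\eta\nu)\le\lambda_1$.

Let $\zeta_v(\mu)$ be the maximum of $N^{-1}\sum_i g_iy_i$ over the sign vectors on block $v$ with mean $\mu$. Put $K=k/2-e^TQe/2+g^Te$. Substituting $x=e+y$ gives
$$\frac{\overline f-K}N=\max_\mu\Big\{\sum_v\Big(\frac J2\mu_v^2+\zeta_v(\mu_v)\Big)+\eta\sum_{uv\in E(G)}(\mu_u-\mu_v)^2\Big\},\tag{12}$$
where each $\mu_v$ ranges over $\{-1,-1+2/N,\dots,1\}$.

Let $\Phi$ be the standard normal distribution function, and define
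$$\zeta(\mu)=\int_0^1\Phi^{-1}(t)\operatorname{sgn}\Big(t-\frac{1-\mu}2\Big)dt.$$
The function $\zeta_v$ is given by the same formula with the empirical distribution function $\Phi_v$ of the block. Hence $\max|\zeta_v-\zeta|\le\int|\Phi_v-\Phi|$. The expectation of this integral is at most $N^{-1/2}\int\sqrt{\Phi(1-\Phi)}=O(\nu^{-7})$. With probability $1-O(1/\nu)$, replacing all $\zeta_v$ by $\zeta$ thus changes (12) by at most $\nu^{-5}$.

The function $\Gamma(\mu)=J\mu^2/2+\zeta(\mu)$ is even and continuous on $[-1,1]$. On $[0,1)$,
$$\Gamma'(\mu)=J\mu-\Phi^{-1}\big((1+\mu)/2\big).$$
This derivative is strictly concave, vanishes at $0$ with slope $J-1/(2\phi)>0$, and tends to $-\infty$ at $1$. So $\Gamma$ has exactly two maximizers $\pm\mu_*$, where $\mu_*>0$ and $\Gamma''(\mu_*)<0$. Consequently, for some constant $\beta>0$,
$$\Gamma(\mu)\le\Gamma(\mu_*)-\beta(|\mu|-\mu_*)^2.$$

Given $\mu$, put $t_v=\big||\mu_v|-\mu_*\big|$. Rounding each $\mu_v$ to $\pm\mu_*$ shows that
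$$\sum_{uv\in E(G)}(\mu_u-\mu_v)^2\le4\mu_*^2\operatorname{mc}(G)+4\nu\sum_vt_v.$$
Also $\sum_v(4\eta\nu t_v-\beta t_v^2)\le4\eta^2\nu^3/\beta=O(\nu^{-5})$. These inequalities bound (12) from above. For the lower bound, take the grid points nearest to $\pm\mu_*$, with signs given by a maximum cut. We obtain
$$\frac{\overline f-K}N=\nu\Gamma(\mu_*)+4\mu_*^2\nu^{-4}\operatorname{mc}(G)+O(\nu^{-5})$$
with probability $1-O(1/\nu)$.

The constants $\mu_*$ and $\Gamma(\mu_*)$ can be computed to accuracy $\nu^{-7}$ in polynomial time. An estimate of $\overline f$ within $1$ therefore gives $\operatorname{mc}(G)$ within $O(1/\nu)$, and hence exactly. Polynomially many digits of $g$ can be sampled in polynomial time with negligible error. The supposed algorithm would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. $\square$

A value returned by the algorithm of Section 3 is always attained by a scenario, but the algorithm does not prove that it is the largest. A guarantee is available, up to the same threshold, at quasi-polynomial cost.

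**Theorem 4.2.** *Let $B_\Delta=0$. Assume (A1), (A2), and (3) with a given $H$ for which (4) is at most a fixed $\lambda<1$. There is an algorithm of cost $(k/\varepsilon)^{O(\log(k/\varepsilon))}$ that either returns $\overline f$ or reports failure. It never returns a wrong value, and it fails with probability at most $\varepsilon$.*

Proof: Define $f(z)$ for $z\in[-1,1]^k$ by the same formula as for sign vectors, and take $S$ as after (3). Consider the functions $F$ obtained from $f$ by repeatedly eliminating an entry through
$$F_s=(1-s)F(-1,\cdot)+sF(1,\cdot).$$
Let $\Delta_jF$ be the difference between the values with $j$th entry $1$ and $-1$. By (3), all these functions satisfy
$$|\Delta_jF(z)-\Delta_jF(z')|\le\tfrac12\sum_iS_{ij}|z_i-z'_i|.$$

We define a procedure $\operatorname{Sign}(F,j,t)$. It returns either $0$ or the common $j$th entry of all sign vectors maximizing $F$. For $t=0$ it returns $0$. Otherwise it eliminates entry $j$ and computes, for $s\in\{0,1/N,\dots,1\}$ and every remaining index $i$,
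$$z_i^s=\operatorname{Sign}(F_s,i,t-1),\qquad\rho_s=\tfrac12\sum_{i:\,z_i^s=0}S_{ij}.$$
The maximum $M(s)$ of $F_s$ over sign vectors is convex in $s$. By induction, it has a subgradient at $s$ within $\rho_s$ of $\Delta_jF(z^s)$. Hence
$$\frac1N\sum_{s<1}\big(\Delta_jF(z^s)-\rho_s\big)\le M(1)-M(0)\le\frac1N\sum_{s>0}\big(\Delta_jF(z^s)+\rho_s\big).$$
If this enclosure excludes zero, the procedure returns its sign, which is correct. Otherwise it returns $0$.

The variable $\xi_j=2r_jg_j$ only adds a constant to $F_s$, so the vectors $z^s$ do not depend on it. The enclosure is therefore $\xi_j$ plus an interval that does not depend on $\xi_j$. Its length is at most $\frac2N\big(\sum_iS_{ij}+\sum_{0<s<1}\rho_s\big)$. Let $P_t(j)$ be the largest probability of returning $0$, over all fixed sequences of eliminations. Then
$$P_t(j)\le\alpha_j\sum_iS_{ij}\big(P_{t-1}(i)+2/N\big).$$
Summing over $j$ and iterating gives
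$$\sum_jP_t(j)\le k\lambda^t+\frac{2k}{N(1-\lambda)}.$$
Take $t=\lceil\ln(2k/\varepsilon)/(1-\lambda)\rceil$ and $N=\lceil4k/(\varepsilon(1-\lambda))\rceil$. With probability at least $1-\varepsilon$, all $k$ calls $\operatorname{Sign}(f,j,t)$ return a sign, and these signs give a worst scenario. Each evaluation of $F$ needs at most $2^t$ quadratic programs, so the total cost is $(kN)^{O(t)}$. $\square$

## 5 Illustrative examples and remarks

**Example 1** Consider
$$\operatorname{Min}\{\tfrac12\|x\|_2^2+\tfrac12\|u\|_2^2+c_x^Tx+c_u^Tu\mid Px+u=\mathbf d,\ 0\le x\le b,\ u\ge0\},$$
with $b\ge0$, Gaussian costs and $d_\Delta=\delta e$, $\delta>0$. Assume that $Px\le\underline d$ whenever $0\le x\le b$, so that $u\ge0$ is redundant. Let $\chi\ge\|I+PP^T\|_2$. The bounds on $x$ may become active or inactive as $d$ varies.

The optimality conditions give $u=w-c_u$, and $x$ is the projection of $P^Tw-c_x$ onto the box. For two right-hand sides we therefore have
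$$d-d'=M(w-w'),\qquad M=I+P\Theta P^T,$$
where $\Theta$ is diagonal with entries in $[0,1]$.

Call two equalities adjacent if they share a variable. As in [16], approximate the inverse by polynomials, here by $M^{-1}=\chi^{-1}\sum_{t\ge0}(I-M/\chi)^t$. The terms with $t<\operatorname{dist}(j,p)$ vanish in position $(j,p)$. So (3) holds with
$$H_{jp}=(1-1/\chi)^{\operatorname{dist}(j,p)}.$$
If the equalities form a square grid, at most $4t$ of them lie at distance $t$ from a given one, and $\sum_{j\ne p}H_{jp}\le4\chi^2$. Since $\|B_j\|_2\le\sqrt\chi$, the condition
$$\delta\le\sigma/(4\chi^{5/2})$$
gives $\lambda<0.8$, for a grid of any size.

**Example 2** Let $B_c=I$, $d_c=e$ and $d_\Delta=\delta e$, where $0<\delta\le1/4$, with no constraints $\mathbf Ax\le\mathbf b$. Let the row and column sums of $B_\Delta$ be at most $\delta$, and those of $|\overline Q|$ at most $1$. Both matrices may be dense. In (A2), take $c_0=0$ and independent $g_j^\pm$ uniform on $[-1,1]$.

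For $z\in[-1,1]^k$, the only feasible point is $x=G(e+\delta z)$, where $G=(I-T_zB_\Delta)^{-1}$. Its entries lie in $[1/3,5/3]$. Put $\rho=B_\Delta x+\delta e$ and $w=G^T(\overline Qx+\overline c)$. Then $\rho\le3\delta e$ and $\|w\|_\infty\le6$, and differentiation gives
$$\frac{\partial^2f}{\partial z_i\partial z_j}=\rho_i\rho_j(G^T\overline QG)_{ij}+w_i(B_\Delta G)_{ij}\rho_j+w_j(B_\Delta G)_{ji}\rho_i.$$
We have $|G|\le G_0=(I-B_\Delta)^{-1}$. So $S$ can be taken as the off-diagonal part of
$$36\delta^2G_0^T|\overline Q|G_0+72\delta\big(B_\Delta G_0+(B_\Delta G_0)^T\big).$$
Its column sums are at most $256\delta^2$, and $\alpha_j=1/(4\delta)$. Hence $\lambda\le64\delta$, and Theorem 3.1(ii) applies for all $\delta$ below a constant independent of $k$.

**Remark 5.1.** Take $\mathbf B=I$, $\mathbf d=[0,2]^k$ and $c=g-Qe$, with independent $g_j$ uniform on $[-1,1]$. Suppose that every off-diagonal row sum of $|Q|$ equals $\lambda<1$, which is then the value of (4). The function $f$ fails to be monotone in $y_j$ exactly when $|g_j|<\lambda$. A monotonicity test on the whole box thus leaves $\lambda k$ signs open on average, while Theorem 3.1 gives a polynomial cost.

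**Remark 5.2.** Exact real arithmetic is not essential for finding the worst scenario. By Lemma 2.1, with probability at least $1-\varepsilon$, any two scenario values differ by at least $\varepsilon4^{-k}/\max_j\alpha_j$. Prices are needed only within a factor of two, provided that $Z$ is multiplied by four. So polynomially many digits of the scenario values suffice.

**Remark 5.3.** The exponents above are large, and we make no claim about practical speed. The matrix $S$ must be supplied, as in the examples. We have not settled the critical case $\lambda=1$, the best constant for interval equality matrices, or whether the verification in Theorem 4.2 can be made polynomial.
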